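# Inference for Alignability between Cohorts of Noisy High-Dimensional Datasets: Exact Sample Complexity below the Detection Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Many studies collect a cohort of high-dimensional datasets, each with its own unknown orientation and each too noisy for its latent structure to be recovered. We determine how many such datasets are needed to tell two latent distributions apart. Each dataset has $N$ observations in dimension $p\asymp N$, and the latent distributions have compact support in a fixed dimension. To two non-congruent distributions we attach an integer $\ell$, the least value of edges minus vertices among the multigraphs whose Gram moments differ. For white Gaussian noise and distributions below the information-theoretic detection threshold, $K$ datasets permit reliable testing if and only if $K/N^\ell\to\infty$. For $\ell\ge1$ we find the exact limiting error when $K/N^\ell$ converges, and polynomial-time tests come arbitrarily close to it. Differences in principal variances are the case $\ell=0$, and every positive integer occurs for two smooth densities on an ellipse. The same number of datasets suffices for a two-cohort alignability test under unknown heteroskedastic noise with independent entries, provided the embeddings are incoherent. An analogous law holds in white noise for signals that share well-separated supercritical components and differ in a weak, conditionally centered remainder.

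**Keywords:** Data integration; High-dimensional statistics; Minimax testing; Spiked models.

## 1 Introduction

Single-cell studies often compare many datasets of modest size. Chen and Ma (2025), for example, analyze 77 tumor samples measured on 750 genes, with a median of 311 cells per sample. They model a dataset as a sample from a low-dimensional manifold plus high-dimensional noise, and compare datasets through the normalized principal variances of their signals. Their work follows the alignability test of Ma et al. (2024).

Their theory leaves two questions open. It requires the spikes to be supercritical in the sense of Baik, Ben Arous and Péché (2005), so it does not address weaker structure. Also, principal variances do not determine a distribution up to rotation. Since every dataset has its own orientation, one cannot strengthen a weak signal by pooling observations. Can a cohort nevertheless reveal a shape that is invisible in each of its members, and how large must it be?

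One line of work studies a single subcritical dataset. Onatski, Moreira and Hallin (2013) found the limiting likelihood ratio for Gaussian spikes. Other priors were treated by Perry et al. (2018), Banerjee and Ma (2018), El Alaoui and Jordan (2018), and Choo and Lee (2026). These limits involve the latent distribution only through its covariance, so information about shape lies in their error terms. Tests between two planted models have been studied within the class of low-degree polynomials by Rush et al. (2023) and Skeja et al. (2026).

A second line concerns repeated observations under unknown group actions (Bandeira, Rigollet and Weed, 2020; Pumir, Singer and Boumal, 2021; Bandeira et al., 2023; Balanov, Bendory and Edidin, 2026). In its high-noise limit, the sample complexity is governed by the lowest *degree* of a separating invariant. In our problem the noise level is fixed, the dimension grows, and each dataset contains new latent points. Invariants of arbitrarily high degree then contribute at the same order, and a different quantity takes the place of the degree.

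We observe $K$ independent matrices

$$Y_k=U_kZ_k^\top+X_k\in\mathbb R^{p\times N},\qquad k=1,\dots,K, \tag{1}$$

where the rows of $Z_k$ are drawn from a latent law $\rho$, $U_k$ is an unknown isometric embedding, and $X_k$ is noise. Our contributions are as follows.

- We define the *separation order* $\ell$ of two latent laws, which is finite exactly when they are not congruent.
- For white Gaussian noise and subcritical laws, we prove that $K\gg N^\ell$ is necessary and sufficient for reliable testing. For $\ell\ge1$ we obtain the exact constant (Theorem 3.1). The lower bound applies to all tests and holds throughout the subcritical phase.
- We construct a two-cohort alignability test that attains this order for incoherent embeddings and independent noise entries of bounded variance. It uses no knowledge of the latent laws or of the individual noise variances (Theorem 3.3).
- For signals with distinct principal variances, we show that $N^\kappa$ datasets determine the latent law to Wasserstein accuracy $O(1/\kappa)$, and that this order cannot be improved in general (Corollary 3.4).
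- We extend the law $K\gg N^\ell$ to weak, conditionally centered structure that accompanies separated supercritical components (Theorem 3.5).

Several tools come from earlier work. Invariants indexed by graphs appear in Kunisky, Moore and Wein (2024), and cycle statistics for spectrum estimation in Kong and Valiant (2017). We use the free energy formula of Miolane (2017), the overlap truncation of Mossel, Sly and Sohn (2024), and Ehrhard's inequality in the manner of Paouris and Valettas (2018). The new step is to control the difference of two likelihood ratios at every polynomial order in $N$.

Section 2 introduces the model and the separation order. Section 3 states the results, and Section 4 gives examples and limitations. All proofs are in the Supplement.

We write $(N)_v=N(N-1)\cdots(N-v+1)$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The standard normal distribution function is $\Phi$. Two laws are *congruent* if an orthogonal map carries one to the other, and $d_{\rm al}(\rho,\rho')=\min_{O\in\mathbb O(n)}W_1(O\rho,\rho')$. Colons denote Wick products of standard Gaussian variables. Thus $\mathbb E\,{:}\prod_h(S+X)_h{:}=\prod_hS_h$ for a fixed array $S$ and a standard Gaussian array $X$.

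## 2 Noisy Manifold Model, Gram Moments, and the Separation Order

### 2.1 Signal-plus-noise model for a cohort

Fix $n$ and $b$, and let $\mathcal P$ be the set of centered laws on the ball of radius $b$ in $\mathbb R^n$. It includes the manifold signals of Chen and Ma of that radius and span. The eigenvalues of $M=\mathbb E_\rho ZZ^\top$ are the principal variances of $\rho$.

**Assumption 2.1 (Cohort).** In (1), $p/N\to\varphi\in(0,\infty)$. The rows of $Z_k\in\mathbb R^{N\times n}$ are i.i.d. from $\rho\in\mathcal P$ and independent of $X_k$. Each $U_k\in\mathbb R^{p\times n}$ has orthonormal columns.

This assumption is in force throughout. We consider two noise models.

**Assumption 2.2 (White noise).** The entries of $X_k$ are i.i.d. $\mathcal N(0,1)$, and the $U_k$ are arbitrary.

**Assumption 2.3 (Heteroskedastic noise).** The entries of $X_k$ are independent and centered, with variances at most $\sigma^2$. Their laws are otherwise unknown and may vary across entries and datasets. Every row of every $U_k$ has squared norm at most $\varepsilon_N$, where $\varepsilon_N\to0$.

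Let $P_\rho$ be the law of one dataset with white noise and Haar distributed $U$, and let $P_0$ be the law of white noise alone. Under Assumption 2.2, let $\mathcal R_N(K)$ be the minimax sum of the two error probabilities for testing $\rho$ against $\rho'$, the worst case being over all embeddings. The likelihood ratio of $P_{\rho'}^{\otimes K}$ to $P_\rho^{\otimes K}$ is invariant under separate rotations of the datasets. Hence

$$\mathcal R_N(K)=1-\mathrm{TV}(P_\rho^{\otimes K},P_{\rho'}^{\otimes K}).$$

### 2.2 Gram moments and the separation order

Graphs are finite and may have loops and parallel edges. A graph $G$ has $v(G)$ vertices, $e(G)$ edges, and *excess* $x(G)=e(G)-v(G)$. The group $\mathrm{Aut}\,G$ consists of the permutations of half-edges that preserve their grouping into edges and into vertices.

**Definition 2.1 (Gram moments).** For independent $Z_u\sim\rho$, set

$$t_G(\rho)=\mathbb E\prod_{uw\in E(G)}\langle Z_u,Z_w\rangle .$$

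A vertex of degree one makes $t_G$ vanish. We therefore work with the set $\mathcal G$ of graphs of minimum degree at least two, including the empty graph. On $\mathcal G$ we have $x(G)=\frac12\sum_u(\deg u-2)\ge0$. The connected graphs of excess zero are the cycles, and the cycle of length $k$ has Gram moment $\operatorname{tr}M^k$.

**Definition 2.2 (Separation order).**

$$\ell(\rho,\rho')=\min\{x(G):G\in\mathcal G,\ t_G(\rho)\ne t_G(\rho')\}.$$

Gram moments multiply over components and excesses add. When the minimum is finite, it is therefore attained by a connected graph, of cyclomatic number $\ell+1$.

**Proposition 2.1 (Properties of the separation order).** Let $\rho,\rho'\in\mathcal P$, $\ell=\ell(\rho,\rho')$ and $j\ge0$.

1. $\ell=\infty$ if and only if the laws are congruent. Also, $\ell\ge1$ if and only if they have the same principal variances.
2. There is a finite set $\mathcal G_j\subset\mathcal G$ of connected loopless graphs of excess at most $j$, depending only on $n$ and $j$, such that $\ell>j$ if and only if the Gram moments agree on $\mathcal G_j$.
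3. If $\ell>j$ and $\rho$ has $n$ distinct positive principal variances, then $d_{\rm al}(\rho,\rho')\le C_nb/(j+1)$.

The first statement in part 1 is a Euclidean form of the reconstruction theorem of Gromov (1999).

### 2.3 Subcritical signals

For a positive semidefinite $n\times n$ matrix $q$, let $\psi_\rho(q)$ be the Kullback–Leibler divergence of $q^{1/2}Z+\mathcal N(0,I)$ from $\mathcal N(0,I)$. For $q\prec I$, put $h(q)=-\frac12[\log\det(I-q)+\operatorname{tr}q]$.

**Definition 2.3 (Subcriticality).** The law $\rho$ is *subcritical* if

$$\varphi>\varphi_c(\rho):=\sup_{0\preceq q\prec I,\ q\ne0}\psi_\rho(q)/h(q).$$

By the formula of Miolane (2017), recalled in (S6), $\varphi_c$ is the aspect ratio at which the divergence of a dataset from pure noise ceases to be of order $N$. It is the information-theoretic detection threshold.

**Proposition 2.2 (The subcritical phase).** We have $\|M\|_{\rm op}^2\le\varphi_c(\rho)\le2b^4$. If $\rho$ is subcritical, then so is the law $s\rho$ of $sZ$ for some $s>1$.

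## 3 Main results

### 3.1 The information in one dataset

Write $t_G,t'_G$ for the Gram moments of $\rho,\rho'$, and $\ell$ for their separation order. Define

$$J=\sum_{\substack{G\in\mathcal G\text{ connected}\\ x(G)=\ell}}\frac{(t'_G-t_G)^2}{|\mathrm{Aut}\,G|\,\varphi^{e(G)}}, \tag{2}$$

and let $J_m$ be the part of this sum with $e(G)\le m$. Next define

$$W_G=N^{-v(G)/2}p^{-e(G)/2}\sum_{i,a}\ {:}\!\prod_{uw\in E(G)}Y_{a(uw),i(u)}Y_{a(uw),i(w)}{:}\,,$$

where $i$ ranges over injections $V(G)\to[N]$ and $a$ over all maps $E(G)\to[p]$. Finally, set

$$\xi_m=\sum_{\substack{G\in\mathcal G\text{ connected}\\ x(G)=\ell,\ e(G)\le m}}\frac{t'_G-t_G}{|\mathrm{Aut}\,G|\,\varphi^{e(G)/2}}\,W_G .$$

For fixed $m$, this statistic is rotation invariant and computable in polynomial time. Its mean is explicit, since $\mathbb E_\rho W_G=(N)_{v}N^{-v/2}p^{-e/2}t_G$ with $v=v(G)$ and $e=e(G)$.

**Theorem 3.1 (Exact sample complexity).** Under Assumption 2.2, let $\rho$ and $\rho'$ be subcritical and not congruent.

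1. $\mathcal R_N(K)\to0$ if and only if $K/N^\ell\to\infty$.
2. If $\ell\ge1$, then $0<J<\infty$ and
$$H^2(P_\rho,P_{\rho'})=\frac{J+o(1)}{4N^\ell}.$$
If moreover $K/N^\ell\to c\in[0,\infty)$, then $\mathcal R_N(K)\to2\Phi(-\sqrt{cJ}/2)$.
3. In part 2, suppose $c>0$ and $J_m>0$. Compare $\sum_k\xi_m(Y_k)$ with the midpoint of its two means. The total error of this test tends to $2\Phi(-\sqrt{cJ_m}/2)$.

Thus the number of datasets needed is always an integer power of $N$. Since $J_m\uparrow J$, computational efficiency costs nothing in the limit. The theorem also explains the role of principal variances: below the threshold, they are all that $o(N)$ datasets can reveal.

### 3.2 Cohort alignability inference

We now drop all knowledge of the latent laws and of the noise distribution. For loopless $G\in\mathcal G$, set

$$\hat t_G=\frac1{K\,(N)_{v(G)}}\sum_{k=1}^K\ \sum_{i,a\text{ injective}}\ \prod_{uw\in E(G)}(Y_k)_{a(uw),i(u)}(Y_k)_{a(uw),i(w)} . \tag{3}$$

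No matrix entry is repeated within a product, so the noise variances need not be estimated.

**Proposition 3.2 (Estimation of Gram moments).** Under Assumption 2.3, uniformly over $\rho\in\mathcal P$,

$$\mathbb E(\hat t_G-t_G)^2\le C\big(N^{x(G)}/K+\varepsilon_N^2\big),$$

where $C$ depends only on $G,b,\sigma$ and an upper bound on $p/N$.

> **Algorithm 1: Cohort alignability test**
>
> **Input:** two cohorts of $K$ datasets; an order $j$; the bounds $n$ and $\varepsilon_N$.
>
> 1. For each $G\in\mathcal G_j$, compute $\hat t_G$ and $\hat t'_G$ from the two cohorts by (3).
> 2. Reject congruence if $\max_{G\in\mathcal G_j}|\hat t_G-\hat t'_G|>(N^j/K+\varepsilon_N^2)^{1/4}$.

**Theorem 3.3 (Alignability test).** Let the two cohorts be independent, satisfy Assumption 2.3, and have latent laws $\rho$ and $\rho'$.

1. If $K/N^j\to\infty$, the size of Algorithm 1 tends to zero uniformly over congruent pairs. Its power tends to one at every pair with $\ell(\rho,\rho')\le j$.
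2. Suppose $j\ge1$, $K/N^j\to0$, $\sigma\ge1$ and $\varepsilon_N\ge(\log p)^2/p$. Let $\rho,\rho'$ be subcritical with $\ell(\rho,\rho')\ge j$. Then every level-$\alpha$ test of congruence has worst-case power at most $\alpha+o(1)$ at this pair.

Part 1 needs no condition on the signal strength. Together, the two parts show that unknown heteroskedastic noise does not change the exponent.

**Corollary 3.4 (Resolution of a cohort).** Fix $\kappa\ge1$.

1. Under Assumption 2.3 with $K\ge N^\kappa$, there is an estimator such that $\Pr\{d_{\rm al}(\hat\rho,\rho)>C_nb/\kappa\}\to0$ for every $\rho\in\mathcal P$ with $n$ distinct positive principal variances.
2. Under Assumption 2.2 with $n=2$ and $K\le N^\kappa$, there are two such laws for which no estimator is within $c/\kappa$ of the truth with probability tending to one under both, for all embeddings. Here $c>0$ depends only on $b$ and $\varphi$.

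### 3.3 Extension to signals with supercritical components

A signal may have a few strong components as well as weak ones. Write $Z=(A,B)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$.

**Assumption 3.1 (Strong and weak components).** Under $\rho$ and $\rho'$, $A$ has the same law $\rho_A$, whose covariance is diagonal with distinct diagonal entries larger than $\sqrt\varphi$. Under both, $\mathbb E[B\mid A]=0$ and $|B|\le\beta$, where $\beta^4<\varphi$.

The conditional centering matters, because a weak coordinate that is predictable from a strong one can become recoverable (Mendes et al., 2026). Let $\mathbb S$ be the group of coordinate sign changes that preserve $\rho_A$. For $G\in\mathcal G$, not necessarily connected, put

$$m_G\big((y_u)_u\big)=\frac1{|\mathbb S|}\sum_{\tau\in\mathbb S}\mathbb E\Big[\prod_{uw\in E(G)}\langle B_u,B_w\rangle\ \Big|\ A_u=\tau y_u\text{ for all }u\Big].$$

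Let $\ell_*$ be the least excess of a graph for which $m_G$ and $m'_G$ are not equal almost everywhere under the product of copies of $\rho_A$.

**Theorem 3.5 (Weak structure beside strong components).** Under Assumptions 2.2 and 3.1, let $\rho,\rho'$ be non-congruent. Then $\ell_*<\infty$ and $H^2(P_\rho,P_{\rho'})\asymp N^{-\ell_*}$. Moreover, $\mathcal R_N(K)\to0$ if and only if $K/N^{\ell_*}\to\infty$, in which case a polynomial-time test has vanishing error.

If $B$ is independent of $A$ under both laws, then $\ell_*$ is the separation order of the two laws of $B$. In that case the strong components do not lower the exponent.

## 4 Examples and limitations

**Example 4.1 (Every order occurs).** Let $Z=(r_1\cos\theta,r_2\sin\theta)$, where $0<r_2<r_1\le b$ and $2r_1^4<\varphi$. Fix $j\ge1$ and $k=2j+2$. Under $\rho$ let $\theta$ be uniform, and under $\rho'$ let it have density $(1+\frac12\cos k\theta)/2\pi$. Both laws are subcritical.

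Their moments of order below $k$ agree, and a graph in $\mathcal G$ of excess below $j$ has all degrees below $k$. On the other hand, $\mathbb E|Z|^k$ differs, and it is the Gram moment of one vertex with $j+1$ loops. Hence $\ell(\rho,\rho')=j$.

**Example 4.2 (The first nonspectral constant).** Let $n=1$, and let both laws have variance $\lambda$, with higher moments $\mu_r$ and $\mu'_r$. The connected graphs of excess one are the subdivisions of the figure eight, the theta graph and the dumbbell, which have 8, 12 and 8 automorphisms. Summing over the subdivisions of one edge gives $\sum_r\lambda^{2r}\varphi^{-r-1}=(\varphi-\lambda^2)^{-1}$. So for subcritical laws with $\ell=1$,

$$J=\frac{(\mu_4'-\mu_4)^2}{8(\varphi-\lambda^2)^2}+\frac{5(\mu_3'^2-\mu_3^2)^2}{24(\varphi-\lambda^2)^3}.$$

The results concern fixed latent laws of fixed dimension, and the exact constant is proved only in white Gaussian noise. We give no lower bound at the threshold itself, or for supercritical laws outside Assumption 3.1. For $\ell\ge2$ the required cohorts are very large, so the theorems mainly delimit what a study can learn.

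---

# Supplementary Material

## S1 Technical details: the likelihood ratio to all polynomial orders

In Sections S1 and S2, $\|\cdot\|_r$ is the norm of $L^r(P_0)$. With $S=UZ^\top$ and $U$ Haar, let

$$L=\frac{dP_\rho}{dP_0}=\mathbb E_S\exp\big(\langle S,Y\rangle-\|S\|_F^2/2\big),$$

and define $L'$ in the same way from $\rho'$. The component of $L$ in the $j$th Wiener chaos is

$$L^{(j)}=\langle\mathbb ES^{\otimes j},{:}Y^{\otimes j}{:}\rangle/j!,$$

which vanishes for odd $j$. We use two standard facts (Janson, 1997).

- $\|\langle T,{:}Y^{\otimes j}{:}\rangle\|_2^2\le j!\|T\|^2$, with equality for symmetric $T$.
- Hypercontractivity: $\|f\|_r\le(r-1)^{j/2}\|f\|_2$ for $r\ge2$ and polynomials $f$ of degree at most $j$.

Set

$$d=\lfloor(\log N)^2\rfloor,\qquad\Lambda=\sum_{j\le2d}L^{(j)},\qquad\Delta=N^{\ell/2}\sum_{j\le2d}(L'-L)^{(j)}.$$

### S1.1 Low degrees

**Lemma S1.1 (Graph expansion).** Uniformly for $1\le k\le d$,

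$$\|(L'-L)^{(2k)}\|_2^2=\big(1+O(k^2/p)\big)\sum_{G\in\mathcal G:\,e(G)=k}\frac{(N)_{v(G)}}{p^k}\,\frac{(t'_G-t_G)^2}{|\mathrm{Aut}\,G|}. \tag{S1}$$

Moreover, up to an $L^2$ error of $O(k^2/p)$ times its own norm,

$$(L'-L)^{(2k)}\approx\sum_{G\in\mathcal G:\,e(G)=k}\Big(\frac{N^{v(G)}}{p^k}\Big)^{1/2}\frac{t'_G-t_G}{|\mathrm{Aut}\,G|}\,W_G. \tag{S2}$$

Taking one law to be a point mass at zero gives the same formulas for $L^{(2k)}$.

*Proof.* Averaging over a Haar rotation projects $(\mathbb R^p)^{\otimes2k}$ orthogonally onto the invariant tensors. These are spanned by the tensors $\delta_\pi$ indexed by the pairings $\pi$ of $[2k]$ (see Collins and Śniady, 2006).

Their Gram matrix $\Gamma$ has nonnegative entries and diagonal $p^k$. By Wick's formula, its row sums equal $p(p+2)\cdots(p+2k-2)$. Therefore

$$\|p^{-k}\Gamma-I\|_{\rm op}=O(k^2/p). \tag{S3}$$

For $i\in[N]^{2k}$, let $\mu_\pi(i)$ be the difference, between $\rho'$ and $\rho$, of $\mathbb E\prod_{\{r,s\}\in\pi}\langle Z_{i_r},Z_{i_s}\rangle$. Contracting $S^{\otimes2k}$ with $\delta_\pi$ produces this product of inner products. Hence

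$$\mathbb E_{\rho'}S^{\otimes2k}-\mathbb E_\rho S^{\otimes2k}=\sum_{\pi,\pi'}(\Gamma^{-1})_{\pi\pi'}\,\delta_\pi\otimes\mu_{\pi'}.$$

By (S3), this tensor has squared norm $(1+O(k^2/p))p^{-k}\sum_\pi\|\mu_\pi\|^2$. It differs from $p^{-k}\sum_\pi\delta_\pi\otimes\mu_\pi$ by a relative error $O(k^2/p)$.

There are $(2k)!/(2^kk!)$ pairings, and all contribute equally. For a fixed pairing, the pattern of equalities in $i$ partitions the $2k$ half-edges into vertices, and so defines a graph $G$ with $\mu_\pi(i)=t'_G-t_G$. Each $G$ arises from $2^kk!/|\mathrm{Aut}\,G|$ partitions, and each partition from $(N)_{v(G)}$ index vectors. This gives (S1) and (S2). ∎

Because the errors are relative, the exact cancellation of all graphs of excess below $\ell$ is preserved.

A connected graph in $\mathcal G$ that is not a cycle is a subdivision of its *kernel*, a graph of minimum degree at least three with the same excess $x$. The kernel has at most $2x$ vertices and $3x$ edges. Integrating out $r$ subdividing vertices on a kernel edge $uw$ gives the factor $Z_u^\top M^rZ_w$.

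**Lemma S1.2 (Summability).** Suppose that all principal variances of both laws are at most $\lambda$, where $\lambda^2<\varphi$. Then $J<\infty$, and there is $\theta<1$ such that

$$\|L^{(2k)}\|_2^2+\|\Delta^{(2k)}\|_2^2\le C\theta^k\qquad(k\le d). \tag{S4}$$

Consequently $\Lambda$ and $\Delta$ are bounded in $L^r$ for some $r>2$.

*Proof.* We may assume $0<\lambda\le b^2$. If $G$ has $k$ edges, excess $x$, and $c$ cycle components, the kernel description gives

$$|t_G|\le(b^2/\lambda)^{3x}\lambda^kn^c.$$

The cycle of length $j$ has $2j$ automorphisms. So the sum of $n^{2c}/|\mathrm{Aut}|$ over unions of cycles with $j$ edges is the coefficient of $z^j$ in $(1-z)^{-n^2/2}$, which is at most $(j+1)^{n^2}$.

The remaining components are specified by the endpoints and lengths of at most $3x$ paths. This allows at most $(4x^2k+1)^{3x}\le(5k^3)^{3x}$ choices. Hence

$$\sum_{e(G)=k,\ x(G)=x}\frac{t_G^2+t_G'^2}{|\mathrm{Aut}\,G|}\le2\lambda^{2k}(k+1)^{n^2}(Ck^9)^x. \tag{S5}$$

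This proves $J<\infty$. Now use $(N)_vp^{-k}\le N^{-x}(N/p)^k$ in (S1). Sum over $x\ge0$ for $L$ and over $x\ge\ell$ for $\Delta$. Since $d^9=o(N)$ and $\lambda^2N/p\to\lambda^2/\varphi<1$, we obtain (S4). The last claim follows from hypercontractivity, with $(r-1)^2\theta<1$. ∎

### S1.2 High degrees

The second moment of $L$ may be exponentially large in the subcritical phase. The next lemma removes the responsible event at an exponentially small cost.

**Lemma S1.3 (Truncation).** If $\rho$ is subcritical, then $L=f+g$ with $f,g\ge0$, $\|f\|_2\le C$ and $\|g\|_1\le Ce^{-cN}$.

*Proof.* *Step 1: $P_\rho(\log L>\eta N)$ is exponentially small for each $\eta>0$.*

Restrict $\rho$ to its span. Suppose first that the embedding has i.i.d. $\mathcal N(0,1/p)$ entries. Theorem 2 of Miolane (2017) states that $N^{-1}$ times the divergence from $P_0$ converges to

$$\sup_{q\succeq0}\inf_{y\succeq0}\Big\{\psi_\rho(q)+\frac\varphi2\big[\operatorname{tr}y-\log\det(I+y)-\operatorname{tr}(yq)\big]\Big\}=\sup_{0\preceq q\prec I}\{\psi_\rho(q)-\varphi h(q)\}. \tag{S6}$$

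By subcriticality, this limit is zero.

Along a linear path of random signals $S_t$, the derivative of the divergence is $\mathbb E\langle\mathbb E[\dot S_t\mid Y],\mathbb E[S_t\mid Y]\rangle$. It is bounded by $(\mathbb E\|\dot S_t\|_F^2\,\mathbb E\|S_t\|_F^2)^{1/2}$. Replacing the Gaussian embedding by its orthonormal polar factor therefore changes the divergence by $o(N)$, as does a rescaling by $1+o(1)$. Thus $\mathbb E_\rho\log L=o(N)$.

Since $L$ is rotation invariant, we may fix $U$. The gradient of $\log L$ is the posterior mean of $S$, whose columns have norm at most $b$. So $\log L(UZ^\top+X)$ is $b\sqrt N$-Lipschitz in $X$, and changes by at most $2b^2$ when one latent point changes. Gaussian concentration and McDiarmid's inequality give the claim.

*Step 2: posterior overlaps are small.* Let $S$ be the true signal and $S'$ a posterior draw given $Y$. We claim that for each $\epsilon>0$,

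$$\Pr(|\langle S,S'\rangle|>\epsilon N)\le Ce^{-cN}. \tag{S7}$$

Choose $s>1$ with $s\rho$ subcritical. Put $\gamma=\sqrt{s^2-1}$, and observe also $\tilde Y=\gamma S+\tilde X$ with independent white noise. The likelihood ratio of $(Y,\tilde Y)$ against pure noise is that of $s\rho$, evaluated at $(Y+\gamma\tilde Y)/s$.

Let $\mathcal E=\{|\langle S',\tilde Y\rangle|>\gamma\epsilon N/2\}$, where $S'$ is generated from $Y$ by the same rule under both hypotheses. Because $\|S'\|_F^2\le b^2N$, this event has probability at most $2e^{-c_1N}$ under pure noise. Step 1 for $s\rho$, with $\eta=c_1/2$, shows that its probability under the signal model is also exponentially small. But $\mathcal E$ occurs whenever $|\langle S,S'\rangle|>\epsilon N$, unless $|\langle S',\tilde X\rangle|\ge\gamma\epsilon N/2$. The latter has probability at most $2e^{-c_1N}$. This proves (S7).

*Step 3: the restricted second moment.* Now let $S=UZ^\top$ and $S'=U'Z'^\top$ be independent prior draws. Put $R=\langle S,S'\rangle$ and $\Xi=Z'^\top Z$.

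A uniform unit vector $u$ in dimension $m$ satisfies $\mathbb Ee^{\langle u,y\rangle}\le e^{|y|^2/2m}$. Integrating the columns of $U$ one at a time gives

$$\mathbb E_Ue^R\le\exp\frac{\|\Xi\|_F^2}{2(p-n+1)}. \tag{S8}$$

The matrix $\Xi$ is a sum of $N$ bounded, centered, i.i.d. terms, each with covariance operator $M\otimes M$. Fix $\varphi_1\in(\|M\|_{\rm op}^2,\varphi)$. Chernoff's bound over a sufficiently fine finite net gives $\delta>0$ such that

$$\Pr(\|\Xi\|_F\ge y)\le Ce^{-y^2/(2N\varphi_1)}\qquad(0\le y\le\delta N).$$

By (S8), $\mathbb E[e^R;\|\Xi\|_F\le\delta N]$ is bounded. Taking $\epsilon<\delta^2/(2\varphi_1)$ handles the complementary event, so $\mathbb E[e^R;|R|\le\epsilon N]\le C$.

Let $\pi(Y)$ be the probability that two posterior draws have $|R|>\epsilon N$, and set $f=L\mathbf 1\{\pi\le1/2\}$. The true signal and a posterior draw are distributed as two posterior draws. So (S7) gives $\|g\|_1\le2\mathbb E_\rho\pi\le Ce^{-cN}$. Finally,

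$$\|f\|_2^2\le2\mathbb E_0[L^2(1-\pi)]=2\mathbb E[e^R;|R|\le\epsilon N]\le C.\qquad∎$$

**Lemma S1.4 (Approximation and negative moments).** If $\rho$ is subcritical, then for every $r>0$,

$$\|L-\Lambda\|_1=O(N^{-r}),\qquad\mathbb E_0L^{-r}=O(1).$$

*Proof.* Choose $s>1$ with $s\rho$ subcritical, and decompose its likelihood ratio as $L_s=f+g$ by Lemma S1.3. Then $L=TL_s$, where the Ornstein–Uhlenbeck operator $T$ multiplies the $j$th chaos by $s^{-j}$. Thus

$$L-\Lambda=(Tf)^{(>2d)}+Tg-(Tg)^{(\le2d)}.$$

The first term has $L^2$ norm at most $Cs^{-2d}$. The second has $L^1$ norm at most $Ce^{-cN}$. For the third, note that $\|g\|_2\le\|L_s\|_2\le e^{CN}$. Duality, hypercontractivity and interpolation give, for $q>2$,

$$\|g^{(\le2d)}\|_2\le(q-1)^d\|g\|_{q/(q-1)}\le(q-1)^d\|g\|_1^{1-2/q}\|g\|_2^{2/q}.$$

For a large fixed $q$, this is exponentially small. The first claim follows.

Since $\mathbb E_0\Lambda=1$ and $\|\Lambda\|_2\le C$, Cauchy–Schwarz gives $P_0(\Lambda\ge1/2)\ge c_0>0$. Hence $P_0(L\le1/4)\le1-c_1$ for some $c_1>0$ and all large $N$. Markov's inequality gives $P_0(L\le2/c_1)\ge1-c_1/2$.

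The function $\log L$ is convex. By Ehrhard's (1983) inequality, $y\mapsto\Phi^{-1}(P_0(\log L\le y))$ is therefore concave. The two preceding bounds give it a slope bounded below on $y\le-\log4$. Thus $P_0(\log L\le-y)\le\Phi(C-cy)$ for large $y$, which bounds every negative moment. ∎

### S1.3 Moments of the graph statistics

**Lemma S1.5 (Asymptotic independence).** Fix $G_1,\dots,G_r\in\mathcal G$. Then $\mathbb E_0\prod_jW_{G_j}$ converges to the number of ways to match all their connected components in pairs, with no pair inside a single $G_j$, and to choose an isomorphism for each pair.

*Proof.* Wick's formula gives a sum over pairings of half-edges belonging to different factors. Paired half-edges must carry the same sample index and the same feature index. A pairing therefore merges the vertices into classes, and the edges into classes, each of size at least two.

Each class supplies at most one free index. Under the normalization of $W_G$, the contribution is $O(N^{-1/2})$ unless every class has size two. In that case the pairing is a collection of isomorphisms between components, and its contribution tends to one. ∎

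## S2 Proof of Theorem 3.1

**Step 1: reduction to $\Delta/\sqrt L$.** By Proposition 2.2, Lemma S1.2 applies. Let

$$V=N^{\ell/2}\Big(\sqrt{|L+N^{-\ell/2}\Delta|}-\sqrt L\Big).$$

Lemma S1.4 and the inequality $(\sqrt y-\sqrt z)^2\le|y-z|$ give

$$\|N^{\ell/2}(\sqrt{L'}-\sqrt L)-V\|_2\to0,\qquad|V|\le|\Delta|/\sqrt L. \tag{S9}$$

By Lemmas S1.2 and S1.4 and Hölder's inequality, $\Delta/\sqrt L$ is bounded in $L^r$ for some $r>2$. In particular, $H^2=O(N^{-\ell})$.

If $\ell\ge1$, then $N^{-\ell/2}\Delta/L\to0$ in probability. So $V-\Delta/(2\sqrt L)\to0$ in probability, and hence in $L^2$.

**Step 2: factorization of $\Delta$.** Assume $\ell\ge1$. With $F$ ranging over unions of cycles, including the empty one, put

$$\Lambda_m=\sum_{e(F)\le m}\frac{t_F}{|\mathrm{Aut}\,F|\,\varphi^{e(F)/2}}\,W_F.$$

In each fixed degree of (S2), only graphs of excess zero survive in $L$, and only graphs of excess $\ell$ survive in $\Delta$.

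Suppose that a graph of excess $\ell$ has different Gram moments under the two laws. One of its components, say $G$, must then have different moments, and so has excess $\ell$. The other components form a union of cycles $F$. For this graph, the difference of moments is $t_F(t'_G-t_G)$ and the number of automorphisms is $|\mathrm{Aut}\,F||\mathrm{Aut}\,G|$. Expanding the square with Lemma S1.5 gives $\|W_{F\sqcup G}-W_FW_G\|_2\to0$.

The tails are controlled by (S4), (S5) and Lemma S1.5. We conclude that

$$\lim_{m\to\infty}\limsup_{N\to\infty}\big(\|\Lambda-\Lambda_m\|_2+\|\Delta-\Lambda_m\xi_m\|_2\big)=0. \tag{S10}$$

**Step 3: the constant.** By Lemma S1.5, $\mathbb E_0\Lambda_m\xi_m^2\to J_m$. By the same lemma, $\limsup_N\|\xi_m\|_2$ and $\limsup_N\|\Lambda_m\xi_m^2\|_2$ are bounded uniformly in $m$.

By (S10) and Lemma S1.4, $\Delta^2/L-\Lambda_m\xi_m^2$ tends to zero in probability as $N\to\infty$ and then $m\to\infty$. Both terms are uniformly integrable in this double limit. Hence $\mathbb E_0\Delta^2/L\to J$. With Step 1, this gives $N^\ell H^2\to J/4$. Also $J>0$, by the definition of $\ell$.

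**Step 4: testing.** Any polynomial $f$ of degree at most $2d$ satisfies $\mathbb E_\rho f=\mathbb E_0\Lambda f$. So (S10) and Lemma S1.5 give, under either law,

$$\mathbb E\xi_m\to0,\qquad\mathbb E\xi_m^2\to J_m,\qquad\mathbb E\xi_m^4=O(1).$$

They also give

$$N^{\ell/2}(\mathbb E_{\rho'}\xi_m-\mathbb E_\rho\xi_m)=\mathbb E_0\Delta\xi_m\to J_m.$$

Lyapunov's central limit theorem now proves part 3.

Expanding the square shows that $\|\Delta/\sqrt L-\xi_m\sqrt L\|_2^2\to J-J_m$. Put $w=\sqrt{L'/L}-1$. Then $N^{\ell/2}w$ is approximated arbitrarily well in $L^2(P_\rho)$ by the variables $\xi_m/2$. Consequently $N^\ell w^2$ is uniformly integrable under $P_\rho$.

We have $\mathbb E_\rho w=-H^2/2$ and $\mathbb E_\rho w^2=H^2$. If $K/N^\ell\to c$, the Lindeberg theorem gives, under $P_\rho^{\otimes K}$,

$$\sum_k\log\frac{L'}{L}(Y_k)=2\sum_kw(Y_k)-\sum_kw(Y_k)^2+o_{\mathbb P}(1)\ \xrightarrow{d}\ \mathcal N(-cJ/2,\,cJ).$$

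Therefore

$$\mathcal R_N(K)=\mathbb E_\rho\min\Big\{1,\prod_k(L'/L)(Y_k)\Big\}\to2\Phi(-\sqrt{cJ}/2),$$

which completes part 2.

For part 1, recall that $\mathcal R_N(K)\to0$ if and only if $(1-H^2/2)^K\to0$. This settles the case $\ell\ge1$.

Let $\ell=0$. Lemma S1.4 gives $\mathbb E_0\sqrt{LL'}\ge1/\mathbb E_0(LL')^{-1/2}\ge c$, so bounded $K$ does not suffice. For some cycle $G$, the two means of $W_G$ have different limits, while $\mathbb E_\rho W_G^2=\mathbb E_0\Lambda W_G^2=O(1)$, and likewise under $\rho'$. Averaging $W_G$ therefore succeeds whenever $K\to\infty$. ∎

## S3 Proofs for Section 3.2

### S3.1 Proof of Proposition 3.2

It suffices to bound the bias and variance for one dataset. Write $v=v(G)$.

The entries in each product in (3) are distinct, so taking expectations removes the noise. Without the injectivity of $a$, the resulting signal sum would have mean exactly $t_G$. We have

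$$\sum_a|S_{ai}S_{aj}|\le b^2,\qquad\max_aS_{ai}^2\le b^2\varepsilon_N.$$

The terms in which two edges share a feature therefore contribute $O(\varepsilon_N)$. This bounds the bias.

Expand the product according to the set $F$ of half-edges that carry noise, and call the resulting terms $T_F$. The term $T_\emptyset$ is bounded. For $F\ne\emptyset$, let $v_F$ be the number of vertices met by $F$, and let $e_F$ be the number of edges with both halves in $F$.

Given $S$, the term $T_F$ is a linear combination of noise monomials, with coefficients $c(\alpha)$. Here $\alpha$ assigns indices to the vertices and edges met by $F$. Distinct monomials are orthogonal, and each arises from at most $|F|!$ assignments. So

$$\mathbb E[T_F^2\mid S]\le C\sum_\alpha c(\alpha)^2.$$

Summing over the feature of an edge with no noise gives at most $b^2$. Cauchy–Schwarz over the $v-v_F$ free sample indices then yields

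$$c(\alpha)^2\le CN^{-v-v_F}\sum_{\text{free indices}}\ \prod S_{a,i}^2 .$$

The product is over the signal halves of the edges that have exactly one noisy half.

Now sum over $\alpha$. Each such edge contributes at most $b^2$, each fully noisy edge contributes $p$, and the sample indices contribute $N^v$ in all. Thus

$$\mathbb ET_F^2\le Cp^{e_F}N^{-v_F}. \tag{S11}$$

Finally,

$$e_F-v_F\le\sum_{u\text{ met by }F}\Big(\frac{\deg u}2-1\Big)\le x(G).$$

The variance is therefore $O(N^{x(G)})$. ∎

### S3.2 Proof of Theorem 3.3

Part 1 follows from Proposition 3.2, Chebyshev's inequality and Proposition 2.1(2).

For part 2, use white noise and independent Haar embeddings. Each embedding violates the bound $\varepsilon_N$ with probability smaller than every power of $N$. Since $K\le N^j$ eventually, all of them satisfy it with probability $1-o(1)$. The average rejection probability at $(\rho,\rho)$ is thus at most $\alpha+o(1)$.

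Theorem 3.1 gives $KH^2(P_\rho,P_{\rho'})\to0$. So the same bound holds on average at $(\rho,\rho')$, and hence for some admissible embeddings. ∎

### S3.3 Proof of Corollary 3.4

Let $j=\lceil\kappa\rceil-1$. Choose $\hat\rho$ to minimize $\max_{G\in\mathcal G_j}|t_G(\hat\rho)-\hat t_G|$ over the weakly compact set $\mathcal P$. By Proposition 3.2, the moments $t_G(\hat\rho)$ converge in probability to $t_G(\rho)$ on $\mathcal G_j$. By compactness, $\hat\rho$ approaches the set of laws that agree with $\rho$ on $\mathcal G_j$. Parts 2 and 3 of Proposition 2.1 give the first claim.

For the second, take Example 4.1 with $j=\lfloor\kappa\rfloor+1$ and fixed axes. The two cohort laws merge in total variation by Theorem 3.1.

The function $\cos k\theta$ is $Ck$-Lipschitz on the ellipse, and its two means differ by $1/4$. So $W_1(\rho,\rho')\ge c/k$. For any orthogonal $O$, the common covariance satisfies

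$$\|OMO^\top-M\|_{\rm op}\le2bW_1(O\rho,\rho').$$

Since $M$ has distinct eigenvalues, $O$ is within $CW_1(O\rho,\rho')$ of a sign matrix, and sign matrices preserve $\rho$. Hence $W_1(\rho,\rho')\le CW_1(O\rho,\rho')$, and $d_{\rm al}(\rho,\rho')\ge c/\kappa$. ∎

## S4 Proof of Theorem 3.5

If all the functions $m_G$ agreed, expanding $\langle Z_u,Z_w\rangle=\langle A_u,A_w\rangle+\langle B_u,B_w\rangle$ would show that all Gram moments agree. So $\ell_*<\infty$ by Proposition 2.1(1).

**Step 1: upper bound on the information.** Write the Haar embedding as $U=(U_A,U_B)$. Draw $\tau$ uniformly from $\mathbb S$, and reveal $U_A\tau$ and all the vectors $\tilde A_i=\tau A_i$. This can only increase $H^2$. The revealed variables have the same law under both hypotheses and are independent of $\tau$.

Given them, the projection of $Y$ on the range of $U_A$ has the same law under both hypotheses and is independent of the remainder. The remainder has the form $U_BB^\top+X$, with $p-n_1$ rows and $U_B$ Haar. Given $\tau$ as well, the $B_i$ are independent and centered.

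Let $L,L'$ be the conditional likelihood ratios of the remainder. The proof of (S1) applies, with $(N)_v(t'_G-t_G)^2$ replaced by

$$\sum_{i\text{ injective}}(m'_G-m_G)^2\big((\tilde A_{i(u)})_u\big).$$

These terms vanish for $x(G)<\ell_*$, and $|m_G|,|m'_G|\le\beta^{2e(G)}$. So (S4) holds, by the same count with $\lambda=\beta^2$.

Consider two conditionally independent copies of $B$. Given their sign matrices, $\Xi=\sum_iB_i'B_i^\top$ is a sum of independent centered matrices of Frobenius norm at most $\beta^2$. The inequality of Pinelis (1994) gives

$$\Pr(\|\Xi\|_F>y)\le2e^{-y^2/(2N\beta^4)}.$$

Choose $s>1$ with $(s\beta)^4<\varphi$. By (S8), the likelihood ratio for the signal $sB$ is bounded in $L^2$. The proof of Lemma S1.4 therefore applies with $g=0$.

None of the constants depends on the revealed variables. As in Section S2, (S9) gives $H^2(P_\rho,P_{\rho'})=O(N^{-\ell_*})$, and the negative moments give $H^2\le2-c$. This proves the necessity of $K/N^{\ell_*}\to\infty$.

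**Step 2: a separating moment.** Among the graphs of excess $\ell_*$ with $m_G\ne m'_G$, choose one with the fewest edges. A proper subset of its edges either has a vertex of degree one, or forms a graph in $\mathcal G$ of no larger excess. In the first case the conditional moment vanishes, and in the second it agrees under the two laws.

Polynomials are dense in $L^2$ of a compactly supported law. So some monomial $f$ in the $A_u$ has a nonzero integral against $m'_G-m_G$, and $f$ must be $\mathbb S$-invariant.

A sign change lies in $\mathbb S$ exactly when it fixes every monomial with nonzero $\rho_A$-mean. By duality over $\mathbb F_2$, the parity vector of $f$ is a sum of parity vectors of such monomials. Multiply $f$ by these monomials, evaluated at additional independent vertices. We obtain a monomial $\prod_uA_u^{\alpha_u}$ that is invariant under all simultaneous sign changes and for which

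$$\mathbb E\prod_uA_u^{\alpha_u}\prod_{uw\in E(G)}\langle B_u,B_w\rangle \tag{S12}$$

differs under $\rho$ and $\rho'$.

**Step 3: the statistic.** Choose $\eta>0$ so that the variances of $A$ exceed $\sqrt{\varphi/(1-\eta)}$. Let $\hat U$ contain the top $n_1$ left singular vectors of the first $\lfloor(1-\eta)N\rfloor$ observations.

We use the spiked singular vector theorem of Benaych-Georges and Nadakuditi (2012). The vector of a simple supercritical spike has a positive limiting squared overlap with its population direction, determined by the spike and the aspect ratio. Its overlap with the other signal directions vanishes. The empirical latent covariance converges to a block diagonal matrix whose $B$ block is subcritical. So, up to the signs of its rows,

$$\hat U^\top U\xrightarrow{\ \mathbb P\ }(D,0),$$

where $D$ is diagonal, positive, and the same under both laws.

For the remaining observations, let $Y_i^\perp$ be the coordinates of $Y_i$ in an orthonormal basis of the complement of $\hat U$. Let $T$ be the average, over injective assignments $i$ of these observations to the vertices, of

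$$\prod_u\mathrm{He}_{\alpha_u}(\hat U^\top Y_{i(u)})\ \sum_a\ {:}\!\prod_{uw\in E(G)}Y^\perp_{a(uw),i(u)}Y^\perp_{a(uw),i(w)}{:}\,,$$

where $\mathrm{He}_\alpha$ is the multivariate Hermite polynomial. This statistic is rotation invariant and computable in polynomial time.

Given $\hat U$, the noise in $\hat U^\top Y_i$ is independent of the noise in $Y_i^\perp$. The conditional mean of $T$ is bounded, and so

$$\mathbb ET\to\mathbb E\prod_u(DA_u)^{\alpha_u}\prod_{uw\in E(G)}\big(A_u^\top(I-D^2)A_w+\langle B_u,B_w\rangle\big).$$

Expand the second product. By the choice of $G$, all terms agree under the two laws except a positive multiple of (S12). The two means of $T$ therefore have different limits.

The proof of (S11) also applies to $T$. The bound $\|\langle c,{:}X^{\otimes j}{:}\rangle\|_2^2\le j!\|c\|^2$ replaces the orthogonality of monomials, and the Hermite factors have bounded second moments. Thus $\mathbb ET^2=O(N^{\ell_*})$ under both laws.

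Averaging $T$ over the cohort gives a consistent test when $K/N^{\ell_*}\to\infty$. Finally, Cauchy–Schwarz gives

$$(\mathbb E_\rho T-\mathbb E_{\rho'}T)^2\le2H^2\,(\mathbb E_\rho T^2+\mathbb E_{\rho'}T^2),$$

so $H^2\ge cN^{-\ell_*}$. ∎

## S5 Proofs for Section 2

### S5.1 Proof of Proposition 2.1

*Part 1.* Congruent laws have equal Gram moments. Conversely, equal Gram moments imply that the bounded arrays $(\langle Z_i,Z_j\rangle)_{i,j\ge1}$ have the same law. Couple the two i.i.d. sequences so that these arrays coincide. Then $Z'_i=OZ_i$ for all $i$ and some orthogonal $O$. The strong law for empirical measures gives $\rho'=O\rho$. The second assertion follows from the cycle moments $\operatorname{tr}M^k$.

*Part 2.* Let $\mathcal G_j$ contain the cycles of lengths $2,\dots,2n+1$. Include also every connected kernel of excess at most $j$, with each edge subdivided by between $1$ and $n$ vertices in all possible ways. These graphs are loopless.

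If $\lambda_i$ are the principal variances, the cycles give the moments of orders $0,\dots,2n-1$ of the measure $\sum_i\lambda_i^2\delta_{\lambda_i}$. This measure has at most $n$ atoms, so equality on the cycles forces equal spectra.

Given equal spectra, each power $M^r$ with $r\ge0$ agrees on the range of $M$ with a linear combination of $M,\dots,M^n$. The coefficients are the same for both laws. Since $Z$ lies in that range, each connected Gram moment of excess between $1$ and $j$ is a common linear combination of moments from $\mathcal G_j$.

*Part 3.* The two laws have the same spectrum. Put each in its principal coordinates, and write $\mu_\alpha=\mathbb EZ^\alpha$. The coordinate projections are then the same polynomials in $M$ for both laws.

Let $\alpha_1,\dots,\alpha_r$ be multi-indices with $|\alpha_i|\ge3$ whose sum has even entries. Form a graph with vertex degrees $|\alpha_i|$ by labelling half-edges with coordinates and pairing equal labels. Insert the corresponding projection on each edge. This expresses $\prod_i\mu_{\alpha_i}$ as a common linear combination of Gram moments of excess $\frac12\sum_i(|\alpha_i|-2)$.

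Set $k=2+\lfloor2j/(n+1)\rfloor$. Such products agree under the two laws whenever $r\le n+1$ and all $|\alpha_i|\le k$. Taking squares shows that $|\mu_\alpha|=|\mu'_\alpha|$ for $3\le|\alpha|\le k$.

Among the nonzero moments in this range, choose at most $n$ whose parity vectors form a basis of the span of all their parity vectors. Change coordinate signs in $\rho'$ so that the chosen moments agree. Any other nonzero moment in the range forms an even family with some of the chosen ones, so it agrees too.

All moments of order at most $k$ now coincide. By Jackson's theorem, a 1-Lipschitz function on $[-b,b]^n$ is within $C_nb/k$ of a polynomial of total degree $k$. The bound on $W_1$ follows by duality. ∎

### S5.2 Proof of Proposition 2.2

As $q\to0$,

$$\psi_\rho(q)=\tfrac14\operatorname{tr}(qMqM)+o(\|q\|_F^2),\qquad h(q)=\tfrac14\|q\|_F^2+o(\|q\|_F^2).$$

Taking $q$ along a top eigenvector of $M$ gives $\varphi_c\ge\|M\|_{\rm op}^2$.

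For independent $Z,Z'\sim\rho$, the $\chi^2$ bound and Hoeffding's lemma give

$$\psi_\rho(q)\le\log\mathbb Ee^{Z^\top qZ'}\le b^4\|q\|_{\rm op}^2/2.$$

Since $h(q)\ge\|q\|_F^2/4$, we obtain $\varphi_c\le2b^4$.

Finally, $\psi_{s\rho}(q)=\psi_\rho(s^2q)$, which is bounded for $q\preceq I$ and $s\le2$. As $h(q)\to\infty$ when $\|q\|_{\rm op}\to1$, there is $\eta>0$ such that $\psi_{s\rho}(q)/h(q)\le\varphi/2$ whenever $\|q\|_{\rm op}\ge1-\eta$. On the remaining set, the ratio is at most $\varphi_c(\rho)h(s^2q)/h(q)$ for $s$ near one, and this tends uniformly to $\varphi_c(\rho)$ as $s\downarrow1$. So $s\rho$ is subcritical for $s$ close to one. ∎
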